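# Beyond the semi-circle: the wings of the active Dyson Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ run-and-tumble particles in a harmonic trap, with logarithmic repulsion between all pairs and no thermal noise (model II of Touzo, Le Doussal and Schehr). The stationary density has "wings" outside the Wigner semi-circle, whose weight was estimated numerically as $N^{-1/2}$. We prove that, for any fixed activity $v>0$ and tumbling rate $\gamma$, the weight is instead asymptotic to $C(v^2/N)^{3/5}$, where $C>0$ depends on neither parameter. The mean density therefore cannot approach the semi-circle faster than $N^{-3/5}$ in Kolmogorov distance. This follows from a scaling limit for the edge, which has width of order $N^{-2/5}$ and holds of order $N^{2/5}$ particles. Its shape remains random, and is the unique solution of a nonlocal equation driven by a Brownian motion. We also obtain the exact tails of its mean density and polarization.

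---

**Introduction.** Run-and-tumble particles in a trap reach non-Boltzmann stationary states, and their activity is often most visible at the boundary of the cloud [1,2]. For passive particles with logarithmic repulsion, this boundary is well understood through random matrix theory [3]. It has width $N^{-2/3}$, and only $O(1)$ particles lie outside the support of the semi-circle. For the Gaussian unitary ensemble, the mean density is within $O(1/N)$ of the semi-circle in Kolmogorov distance [4].

Touzo, Le Doussal and Schehr [5] combined the two settings in the active Dyson Brownian motion. In their model II, with trap stiffness $\lambda$ and coupling $g$ scaled to one, the positions $x_1>\dots>x_N$ obey

$$\dot x_i=-x_i+\frac2N\sum_{j\ne i}\frac1{x_i-x_j}+v\,\sigma_i(t),\qquad v=\frac{v_0}{\sqrt{g\lambda}}. \tag{1}$$

The signs $\sigma_i=\pm1$ flip independently at rate $\gamma$. By $\gamma=0$ we mean the persistent limit, in which $x$ is the fixed point of (1) for uniformly random signs. We write $\rho_\pm$ for the mean stationary densities of the two species, $\rho_s=\rho_++\rho_-$ (of mass one) and $\rho_d=\rho_+-\rho_-$.

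The simulations of [5] show $\rho_s$ converging to $\rho_{sc}(x)=\sqrt{4-x^2}/2\pi$. They also show polarized wings beyond $\pm2$, whose weight was fitted by $N^{-1/2}$. Later work treated the edge by linearizing in $v$, first for $\gamma=0$ [6] and then for all $\gamma$ [7]; see the review [8]. According to [6], this expansion requires $v^2\ll N^{-2/3}$ at the edge, so it does not reach fixed $v$. The recent macroscopic fluctuation theory [9] assumes that the particles can cross, which (1) forbids. To our knowledge, the size of the wings has not been derived.

In this paper we determine it, together with the whole edge profile, for fixed $v$ and $\gamma$. The results are stated here and proved in the Supplementary Material.

**The scales of the edge.** A heuristic balance of the Imry–Ma type [10] suggests the answer. The $k$ outermost particles feel a mean active force of order $v/\sqrt k$. At $x=2+\epsilon$, the trap and the semi-circle together pull back with a force $\sqrt{x^2-4}\simeq2\sqrt\epsilon$. The group therefore moves out to $\epsilon\sim v^2/k$. This matches its natural width $(k/N)^{2/3}$ when $k\sim K$ and $\epsilon\sim\eta$, where

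$$K=v^{6/5}N^{2/5},\qquad \eta=(v^2/N)^{2/5}. \tag{2}$$

With $S_k=\sigma_1+\dots+\sigma_k$, interpolated linearly, we accordingly set

$$X_N(u)=\frac{x_{\lfloor uK\rfloor+1}-2}{\eta},\qquad B_N(u)=\frac{S_{uK}}{\sqrt K},\qquad n_N(y)=\frac{\#\{i:x_i>2+\eta y\}}K .$$

**The edge in the large $N$ limit.** In these variables the semi-circle becomes $X_0(u)=-(3\pi u/2)^{2/3}$. A *profile* is a nonincreasing, right-continuous function $X:(0,\infty)\to\mathbb R$ such that, for some finite $A$,

$$X(u)\le Au^{-5/4}\quad(u\le1),\qquad \Big|\int_1^u(X-X_0)\Big|\le Au^{11/12}\quad(u\ge1). \tag{3}$$

Its counting function $n(y)$ is the length of the interval $\{u:X(u)>y\}$. The force needed to hold its outermost mass $u$ in place is

$$\mathcal F_X(u)=\lim_{L\to\infty}2\int_0^u\!ds\int_u^L\!dr\left[\frac1{X_0(s)-X_0(r)}-\frac1{X(s)-X(r)}\right]\in[-\infty,\infty). \tag{4}$$

Given a continuous function $B$ with $B(0)=0$, the *edge equation* is

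$$\mathcal F_X(u)\ge B(u)\ \text{ for all }u>0,\qquad \mathcal F_X(n(y))=B(n(y))\ \text{ for almost every }y. \tag{5}$$

**Theorem.** *Let $B$ be a standard Brownian motion. Almost surely, exactly one profile $X$ solves (5), and it satisfies $0<n(y)<\infty$ for all $y\in\mathbb R$. Put*

$$\Phi_s(y)=\mathbb E\,n(y),\qquad \Phi_d(y)=\mathbb E\,B(n(y)).$$

*Fix $v>0$ and $\gamma\ge0$, and let $N\to\infty$ in the stationary state of (1).*

*(i) The pair $(X_N,B_N)$ converges in law to $(X,B)$ in $L^1_{\rm loc}(0,\infty)\times C[0,\infty)$. For every $y$, $n_N(y)$ converges in law to $n(y)$.*

*(ii) For every $y$, $\Phi_s(y)$ is finite and positive, $\Phi_d(y)$ is finite, and*

$$\int_{x>2+\eta y}\rho_s=\frac{v^{6/5}}{N^{3/5}}\big(\Phi_s(y)+o(1)\big),\qquad \int_{x>2+\eta y}\rho_d=\frac{v^{3/5}}{N^{4/5}}\big(\Phi_d(y)+o(1)\big). \tag{6}$$

*(iii) As $y\to-\infty$, $\Phi_s(y)\sim\frac2{3\pi}|y|^{3/2}$. As $y\to+\infty$,*

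$$\Phi_s(y)\sim\frac1{8y},\qquad \Phi_d(y)\sim\frac1{2\sqrt y}. \tag{7}$$

At $y=0$, Eq. (6) gives the weight of a wing. Its exponent is $3/5$, so the value $1/2$ fitted in [5] is not the asymptotic one. Taking $y=0$ in the first formula and $y$ large in the second gives two lower bounds:

$$\liminf_{N\to\infty}N^{3/5}\sup_x\Big|\int_x^\infty(\rho_s-\rho_{sc})\Big|>0,\qquad \liminf_{N\to\infty}N^{4/5}\int|\rho_d|>0. \tag{8}$$

Thus any fixed activity, however small, destroys the $1/N$ accuracy of the semi-circle law. Equation (5) contains no parameter, and in particular $\gamma$ has no effect on the wings at leading order.

Ref. [5] also fits $\int_0^\infty\rho_d$ by $N^{-3/4}$. That integral includes the bulk, which (6) does not describe.

**Method.** The difference of two solutions of (1) obeys a linear parabolic equation, as in the coupling method for the passive model [11]. We show that the *partial sums* of this difference satisfy a maximum principle. Partial sums are familiar from sticky particle dynamics [12], and the proof uses the Abel summation behind the classical majorization inequalities [13]. The noise then enters only through the walk $S_k$, which can be controlled by explicit barriers. This gives compactness for $\gamma=0$. For $\gamma>0$, we show that the edge relaxes to the instantaneous fixed point before the walk has time to change.

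**Conclusion.** At fixed activity and tumbling rate, model II has an edge that differs from the Airy edge of random matrices. It is much wider, it holds a diverging number of particles, and its mean profile has algebraic tails. We have characterized the constant $\Phi_s(0)$ but have no closed form for it. Two further questions remain open: whether the first bound in (8) has a matching upper bound throughout the bulk, and how this edge crosses over to the linear regime of [6,7]. Formally $K\sim1$ when $v^2\sim N^{-2/3}$, which is where that regime ends.

---

# Supplementary Material

## I. Definitions and conventions

Constants $c,C>0$ may depend on $v$ and $\gamma$, but not on $N$, which is taken large. We omit integer parts. Put $d_k=(k/N)^{2/3}$, so that

$$d_k=\eta\,(k/K)^{2/3},\qquad K\eta=v^2,\qquad K^2/(N\eta)=v\sqrt K .$$

For fixed signs, (1) is the gradient flow of a potential that diverges at collisions and has Hessian at least the identity [5]. Hence the particles never collide, there is a unique ordered fixed point $x^*(\sigma)$, and solutions driven by the same noise approach each other exponentially. For $\gamma>0$, starting at time $-\infty$ gives the unique stationary process. For $\gamma=0$ we use the constant process $x^*(\sigma)$. In both cases $\|x-a\|_2\le v\sqrt N$, where $a$ is the fixed point for $v=0$.

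The $a_i$ are the zeros of $H_N(x\sqrt{N/2})$. With $a_0=2$, they satisfy

$$a_i-a_j\ge c\,(d_j-d_i),\qquad 2-a_j\le Cd_j\qquad(0\le i<j\le N), \tag{S1}$$

and $(2-a_j)/d_j\to(3\pi/2)^{2/3}$ when $j\to\infty$ with $j/N\to0$. These classical facts follow from Sturm comparison for the Hermite equation and the Airy asymptotics of the largest zero [14]. Define $X_{0,N}$ like $X_N$, with $a$ in place of $x$. Then $X_{0,N}\to X_0$ pointwise.

Finally, set

$$W_k=\sum_{i\le k}(x_i-a_i),\qquad M_m=\max_{k\le N}\frac{|S_k|}{\sqrt m\,\max(1,k/m)^{7/12}} .$$

Doob's inequality on dyadic blocks gives $\mathbb E M_m^p\le C_p$ for every $p\ge1$, uniformly in $m$ and $N$.

## II. Finite $N$

### A. A maximum principle for partial sums

For an ordered configuration and $0\le k\le N$, let

$$F_k(x)=\sum_{i\le k}x_i-\frac2N\sum_{i\le k<j}\frac1{x_i-x_j}.$$

Summing (1) gives $\sum_{i\le k}\dot x_i=vS_k-F_k(x)$, and $F_k(a)=0$. For two ordered configurations $x$ and $\tilde x$, put

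$$b_{ij}=\frac2{N(x_i-x_j)(\tilde x_i-\tilde x_j)},\qquad(\mathcal Lz)_i=\sum_{j\ne i}b_{ij}(z_i-z_j).$$

For any vector $z$, write $Z_k=\sum_{i\le k}z_i$. When $z=x-\tilde x$,

$$F_k(x)-F_k(\tilde x)=Z_k+\sum_{i\le k}(\mathcal Lz)_i=Z_k+\sum_{i\le k<j}b_{ij}(z_i-z_j). \tag{S2}$$

**Lemma 1.** *Let $z\in\mathbb R^N$ and $\theta\in\mathbb R$ be arbitrary. If $l\mapsto Z_l-\theta l$ attains its maximum over $\{0,\dots,N\}$ at $k$, then $\sum_{i\le k}(\mathcal Lz)_i\ge0$.*

*Proof.* Since $\mathcal L$ annihilates constants, we may take $\theta=0$. All sums $z_l+\dots+z_k$ are then nonnegative, and all sums $z_{k+1}+\dots+z_l$ are nonpositive.

For fixed $j>k$, $b_{ij}$ is positive and increasing in $i\le k$, so Abel summation gives $\sum_{i\le k}b_{ij}z_i\ge0$. For fixed $i\le k$, it is positive and decreasing in $j>k$, so $\sum_{j>k}b_{ij}z_j\le0$. Hence $\sum_{i\le k<j}b_{ij}(z_i-z_j)\ge0$. ∎

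Let $x(t)$ solve (1), let $\tilde x$ be fixed, and take $z=x-\tilde x$. Put $\overline Z=\max_kZ_k\ge0$. By (S2) and Lemma 1, for almost every $t$ and every maximizer $k$,

$$\frac{d\overline Z}{dt}\le-\overline Z+vS_k-F_k(\tilde x). \tag{S3}$$

The reverse inequality holds for $\underline Z=\min_kZ_k\le0$ and its minimizers. In particular, for $x=x^*(\sigma)$,

$$vS_k\ge F_k(\tilde x)\ \text{ at maximizers of }Z,\qquad vS_k\le F_k(\tilde x)\ \text{ at minimizers of }Z. \tag{S4}$$

### B. Barriers

For $1\le m\le N$, let $h_i=\min(1,(m/i)^{1/12})$, and let $\bar a_m$ be the mean of $a_1,\dots,a_m$. Put $f(r)=\min(r,r^{7/12})$. For $i<j$ we have $d_m(h_i-h_j)\le d_j-d_i$. By (S1), we can therefore fix $c_0>0$ such that, for all $m$,

$$c_0d_m(h_i-h_j)\le\tfrac12(a_i-a_j)\quad(i<j),\qquad \bar a_m\le2-2c_0d_m. \tag{S5}$$

**Lemma 2.** *The following hold for all $k$.*

*(a) If $\epsilon\ge c_0d_m$, then $F_k(a+\epsilon h)\ge c\,m\sqrt\epsilon\,f(k/m)$.*

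*(b) If $\epsilon=c_0d_m$, then $a-\epsilon h$ is ordered and $F_k(a-\epsilon h)\le-c\,m\sqrt\epsilon\,f(k/m)$.*

*(c) If $\epsilon=c_0d_m$ and $e_i=md_m/i$, then $F_k(a+\epsilon h+e)\ge c\sqrt{md_mk}$.*

*Proof.* For a positive nonincreasing sequence $q$, (S2) reads

$$F_k(a+q)=\sum_{i\le k}q_i+\frac2N\sum_{i\le k<j}\frac{q_i-q_j}{(a_i-a_j)(a_i-a_j+q_i-q_j)}. \tag{S6}$$

Each fraction is nonnegative and increasing in $q_i-q_j$. Suppose that $J\ge k$ satisfies $q_J\le2^{-1/12}q_k$ and $d_J\ge q_k$. We claim that

$$F_k(a+q)\ge c\,kq_k/\sqrt{d_J}. \tag{S7}$$

If $2J\le N$, keep the terms with $J<j\le2J$. Each fraction is at least $cq_k/d_J^2$, and $J/N=d_J^{3/2}$. If $2J>N$, then $d_J\ge2^{-2/3}$ and the first sum in (S6) suffices. This proves (S7).

For (a), take $J=\max(2k,2m,N\epsilon^{3/2})$, for which $d_J\le C\epsilon\max(1,k/m)^{2/3}$.

For (b), the ordering follows from (S5). Formula (S6) also holds with $-q$ in place of $q$, and termwise comparison gives $F_k(a-\epsilon h)\le-F_k(a+\epsilon h)$.

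For (c), (S6) shows that the left side dominates both $F_k(a+\epsilon h)$ and $F_k(a+e)$. If $k\ge m$, use (a). If $k<m$, then $e_k\ge d_k$, and (S7) with $J=\max(2k,Ne_k^{3/2})$ gives $F_k(a+e)\ge ck\sqrt{e_k}$. ∎

### C. Bounds on the positions

**Lemma 3.** *(a) For $\gamma=0$ and all $m$, we have $x_m\le2-c_0d_m+CM_m^2/m$.*

*(b) For $\gamma\ge0$ and $m\ge K$, we have $\mathbb P(x_m>2-c_0d_m)\le C(K/m)^{5/3}$.*

*Proof.* Take $\tilde x=a+\epsilon h$. If $x_m>\bar a_m+\epsilon$, then for every $k<m$,

$$Z_m-Z_k\ge(m-k)(x_m-\bar a_m-\epsilon)>0 .$$

All maximizers of $Z$ are then at least $m$.

For (a), choose $\epsilon=c_0d_m+CM_m^2/m$ with $C$ large. Lemma 2(a) gives $F_k(\tilde x)>vS_k$ for all $k\ge m$, so (S4) excludes such maximizers. Thus $x_m\le\bar a_m+\epsilon$, and (S5) gives the claim.

For (b), choose $\epsilon=c_0d_m$, and write the lower bound of Lemma 2(a) as $2g_k$. Let $k^*$ be the largest maximizer. Integrating (S3) over a unit time and using stationarity gives $\mathbb E(vS_{k^*}-2g_{k^*})\ge0$. Hence

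$$g_m\,\mathbb P(k^*\ge m)\le\mathbb E\max_k(vS_k-g_k)\le C\sum_{l\ \rm dyadic}\min\big(l^{1/2},\,l^4g_l^{-7}\big).$$

The last step applies $(\xi-g_l)_+\le\min(\xi,\xi^8/g_l^7)$ to $\xi=v\max_{k\le2l}|S_k|$.

The terms with $l\le m$ are at most $C\min(l^{1/2},l^{-3}\epsilon^{-7/2})$, so their sum is at most $C\epsilon^{-1/2}$. The others are at most $C\epsilon^{-1/2}(m\epsilon)^{-3}(m/l)^{1/12}$, and $m\epsilon\ge c_0v^2$. Therefore

$$\mathbb P(k^*\ge m)\le\frac C{m\epsilon}\le C(K/m)^{5/3}.$$

By (S5), the event $x_m>2-c_0d_m$ implies $k^*\ge m$. ∎

The next bound concerns $W_k-W_K$. Subtracting $W_K$ removes the contribution of the few particles far outside the edge.

**Lemma 4.** *Let $\gamma=0$. There is a tight sequence of random variables $A_N$ such that*

$$-A_N\eta\le x_i-2\le A_N\eta\,(K/i)^{5/4}\quad(i\le K),\qquad |W_k-W_K|\le A_N(k/K)^{11/12}\quad(k\ge K).$$

*Proof.* Fix $A\ge1$. With probability at least $1-C/A$, we have $M_K\le A$ and $M_l^2\le A(K/l)^{1/4}$ for all dyadic $l\le K$. We work on this event. Lemma 3(a) and the ordering give $x_i-2\le CA\eta(K/i)^{5/4}$ for $i\le K$.

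Let $m=\Lambda K$, with a constant $\Lambda\ge2$ to be chosen, and let $\epsilon=c_0d_m$. For $k\ge m$,

$$\pm F_k(a\pm\epsilon h)\ge c\Lambda^{4/3}\sqrt K\,(k/m)^{7/12},\qquad v|S_k|\le CA\Lambda^{7/12}\sqrt K\,(k/m)^{7/12}. \tag{S8}$$

*Lower bound.* Take $\tilde x=a-\epsilon h+e$, where

$$e_i=C(A+\Lambda^{2/3})\,\eta\,(K/i)^{5/4}\,\mathbf 1_{i\le K}.$$

Here $C$ is large enough that $\tilde x_i>x_i$ for $i\le K$. By (S1), (S2) and (S5), for $k\ge m$,

$$F_k(\tilde x)-F_k(a-\epsilon h)\le\sum_{i\le K}\Big(e_i+\frac CN\sum_{j\ge1}\frac{e_i}{d_j(d_j+e_i)}\Big)\le\sum_{i\le K}\big(e_i+C\sqrt{e_i}\big).$$

The right side is at most $C(A+\Lambda^{2/3})^{1/2}\sqrt K+O(K^{1/4})$. By (S8), we can choose $\Lambda=\Lambda(A)$ so that, for large $N$,

$$F_k(\tilde x)<vS_k<F_k(a+\epsilon h)\qquad(k\ge m). \tag{S9}$$

For the rest of this proof, constants may depend on $A$. Note that $\epsilon\sum_{i\le k}h_i\le C(k/K)^{11/12}$.

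The partial sums $Z$ of $x-\tilde x$ decrease strictly on $[0,K]$. By (S4) and (S9), a minimizer $k^*$ thus lies in $[K,m)$. Minimality gives $x_{k^*+1}\ge\tilde x_{k^*+1}\ge2-C\eta$. Hence $x_i\ge2-C\eta$ for all $i\le k^*$, and $W_{k^*}\ge W_K-C$. For $k\ge K$, the inequality $Z_k\ge Z_{k^*}$ now yields

$$W_k\ge W_{k^*}-\epsilon\sum_{i\le k}h_i\ge W_K-C(k/K)^{11/12}.$$

*Upper bound.* Compare $x$ with $a+\epsilon h$. By (S4) and (S9), a maximizer $k'$ satisfies $k'<m$, and $W_k\le W_{k'}+\epsilon\sum_{i\le k}h_i$ for all $k$. Moreover $W_{k'}\le W_K+C$, because $x_i-a_i\ge-C\eta$ for $i\le K$ and $x_i-a_i\le C\eta$ for $K<i\le m$. ∎

For the dynamics, a bound with a logarithmic loss will be enough.

**Lemma 5.** *With probability tending to one, $x^*(\sigma(0))$ and all the configurations $x(t)$, $0\le t\le1$, satisfy*

$$|W_k|\le(\log N)^5(1+k/K)^{11/12}\qquad\text{for all }k. \tag{S10}$$

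*Proof.* The flips form a Poisson process of rate $\gamma N$. Given their times, each successive sign configuration is uniform. By Hoeffding's inequality and a union bound, with probability tending to one, $|S_k(t)|\le\sqrt k\log N$ for all $k$ and all $t\in[-N,1]$.

Take $m=K\log^2N$, so that $md_m=v^2(\log N)^{10/3}$. For the barrier of Lemma 2(c), (S3) gives $d\overline Z/dt\le-\overline Z$. Since $\overline Z(-N)\le CN$, we get $\overline Z\le1$ on $[0,1]$. Summing the barrier gives the upper bound in (S10).

For the barrier $\tilde x$ of Lemma 2(b), suppose that some minimizer $k$ is less than $m$. Then $x_{k+1}\ge\tilde x_{k+1}\ge2-Cd_m$, so $|\underline Z|\le Cmd_m$. Otherwise, the reverse of (S3) gives $d|\underline Z|/dt\le-|\underline Z|$. Thus $|\underline Z|\le Cmd_m$ on $[0,1]$, which gives the lower bound.

The same argument applies to $x^*(\sigma(0))$, which is a solution with constant noise. ∎

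## III. The large $N$ limit for $\gamma=0$

Throughout, $\Delta X$ stands for $X(s)-X(r)$ with $s<r$.

### A. The contribution of distant particles

Let $X$ be a profile, let $U=X-X_0$, and fix $u_0$. Monotonicity and (3) give $X\ge-C$ on $(0,u_0]$ and $X(r)\le-cr^{2/3}$ for large $r$. So there is $L_0$ such that, for $s\le u_0$ and $r\ge L_0$,

$$\Delta X_0\ge cr^{2/3},\qquad\Delta X\ge c\,\big(r^{2/3}+X(s)_+\big).$$

The integrand of (4) equals $(U(s)-U(r))/(\Delta X_0\Delta X)$. The part containing $U(s)$ is bounded in absolute value by $C(1+X(s)_+)^{3/4}r^{-7/6}$.

In the part containing $U(r)$, the kernel $1/(\Delta X_0\Delta X)$ is nonincreasing in $r$ and at most $Cr^{-4/3}$. By (3) and the second mean value theorem, any subinterval of $[R,2R]$ contributes $O(R^{-5/12})$. Summing over dyadic blocks,

$$\left|\int_L^{L'}\Big(\frac1{\Delta X_0}-\frac1{\Delta X}\Big)dr\right|\le Cs^{-15/16}L^{-1/6}\qquad(s\le u_0,\ L_0\le L\le L'). \tag{S11}$$

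Here $C$ and $L_0$ depend only on $A$ and $u_0$. In particular, the limit (4) exists. When $A_N$ is bounded, the same proof gives (S11) for the pair $(X_N,X_{0,N})$, uniformly in $N$ and in $L'\le N/K$.

### B. Every limit solves the edge equation

By Lemma 4 and the theorems of Helly and Donsker, $(X_N,B_N,A_N)$ is tight. Take a subsequence converging in law, and realize the convergence almost surely. The limit $X$ is a profile, and $B$ is a Brownian motion.

For $u=k/K$, the fixed point equation $F_k(x)=vS_k$ becomes

$$2\int_0^u\!ds\int_u^{N/K}\!dr\,\Big(\frac1{\Delta X_{0,N}}-\frac1{\Delta X_N}\Big)=B_N(u)-\frac{W_k}{v\sqrt K}. \tag{S12}$$

For bounded $u$, Lemma 4 gives $W_k=O(K^{1/4})$, so the last term vanishes. By (S11), we may cut the inner integral at $L$, with an error $O(L^{-1/6})$.

After this cut, the integral of $1/\Delta X_{0,N}$ stays bounded, and it converges to that of $1/\Delta X_0$ whenever $k/K$ converges. Indeed, by (S1), the pairs $i\le k<j$ with $j-i\le\delta K$ contribute $O(\delta)$, and bounded convergence applies to the others.

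Apply Fatou's lemma to $1/\Delta X_N$ and then let $L\to\infty$. This gives $\mathcal F_X(u)\ge B(u)$ for every $u>0$. It follows that $X$ is strictly decreasing, since $\mathcal F_X=-\infty$ inside any interval where $X$ is constant. Consequently $n_N(y)\to n(y)$ for every $y$.

Next, put $u=n_N(y)$ in (S12) and integrate over $y$ in a bounded interval $I$. The singular term becomes

$$2\iint_{0<s<r<L}\frac{\big|I\cap[X_N(r),X_N(s))\big|}{X_N(s)-X_N(r)}\,ds\,dr,$$

with $0/0=0$. The integrand lies in $[0,1]$. It converges almost everywhere, because $X$ is strictly decreasing. Letting $N\to\infty$ and then $L\to\infty$, we obtain

$$\int_I(\mathcal F_X-B)(n(y))\,dy=0 .$$

This integrand is nonnegative, so (5) holds.

### C. Uniqueness

Let $X$ and $\tilde X$ be profiles solving (5) with the same $B$. The Stieltjes measure $|dX|$ on $(0,\infty)$ is the image of Lebesgue measure under $n$. Hence $D=\mathcal F_X-\mathcal F_{\tilde X}$ satisfies

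$$D\le0\quad|dX|\text{-a.e.},\qquad D\ge0\quad|d\tilde X|\text{-a.e.} \tag{S13}$$

We first control the singular integrals. For fixed $u_0$ and large $L$, the inequality $\mathcal F_X\ge B$ and (S11) show that $\int_0^u\int_u^L1/\Delta X$ is bounded for $u\le u_0$. As $u\to0$, they give

$$B(u)\le\mathcal F_X(u)=o(1)-2\int_0^u\!\!\int_u^L\frac1{\Delta X}.$$

Thus both this double integral and $\mathcal F_X(u)$ tend to zero with $u$. The same holds for $\tilde X$.

Fix $\epsilon>0$ and set $w=X-\tilde X-\epsilon$. By (3), $\int_1^uw\to-\infty$. Maximizing this primitive over half-lines, we find arbitrarily large $R$ such that

$$\int_R^rw\le0\qquad\text{for all }r\ge R. \tag{S14}$$

By right-continuity, $w(R)\le0$.

For $0<\delta<R$, let $\psi=\min(w_+,1)$ on $[\delta,R]$ and $\psi=0$ elsewhere. This function is right-continuous and of bounded variation, and $-|dX|\le d\psi\le|d\tilde X|$ on $(\delta,R]$. By (S13),

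$$\int D\,d\psi\ge D(\delta)\psi(\delta)=o(1)\qquad(\delta\to0).$$

Put $\kappa=1/(\Delta X\Delta\tilde X)$, so that $D(u)=2\iint_{s<u<r}\kappa\,\Delta w$. Fubini's theorem applies with a finite cutoff on $r$, by the bound above, and (S11) removes the cutoff. We get

$$\iint_{s<r}\kappa\,\Delta w\,\Delta\psi\le o(1).$$

Three regions contribute.

- On $s<\delta<r<R$, the integral is $o(1)$, since $\kappa|\Delta w|\le1/\Delta X+1/\Delta\tilde X$.
- On $\delta<s<r<R$, the integrand is nonnegative.
- On $\delta<s<R<r$, the kernel is positive and decreasing in $r$. By (S14) and the second mean value theorem, the part containing $-w(r)$ contributes a nonnegative amount.

It follows that

$$\int_\delta^R\psi(s)w(s)\int_R^{R+1}\kappa\,dr\,ds\le o(1).$$

Letting $\delta\to0$ gives $w\le0$ almost everywhere on $(0,R)$. Since $R$ is arbitrarily large and $\epsilon$ is arbitrary, $X\le\tilde X$. By symmetry, $X=\tilde X$.

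Together with Sec. III B, this proves that (5) almost surely has exactly one solution. All subsequential limits therefore have the same law, which proves part (i) for $\gamma=0$.

## IV. Effect of $\gamma>0$

Let $w(t)=x(t)-x^*(\sigma(0))$ and $\tau=K^{-2/5}$. Let $T$ be uniform on $[0,\tau]$ and independent of the process.

**Lemma 6.** *For fixed $0<\alpha<\beta$, the sum $\sum_{\alpha K<i\le\beta K}w_i(T)$ tends to zero in probability.*

*Proof.* We work on the event of Lemma 5. Put $\Lambda=K^{1/30}$, $m_1=\Lambda K$ and $m_2=\Lambda^2K$.

In an ordered configuration, $x_k$ lies between the means of $x_{k+1},\dots,x_{2k}$ and of $x_1,\dots,x_k$. So (S10) implies, for both $x(t)$ and $x^*(\sigma(0))$,

$$x_{m_1}\ge2-Cd_{m_1},\qquad|x_i-2|\le Cd_{m_2}\quad(\alpha K<i\le2m_2). \tag{S15}$$

The first bound gives $\sum_{i\le m_1}|x_i-a_i|\le W_{m_1}+Cm_1d_{m_1}\le C\Lambda^{5/3}$.

Let $\mathcal L(t)$ be the operator of Sec. II A for these two configurations. Then

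$$\dot w=-w-\mathcal Lw+v\,(\sigma(t)-\sigma(0)).$$

Write $w=z+p$. The vector $z$ solves this linear equation with initial value $w_i(0)\mathbf 1_{i>m_1}$. The vector $p$ solves the homogeneous equation with initial value $w_i(0)\mathbf 1_{i\le m_1}$.

*The part $z$.* Let $\theta(t)=\max_k|Z_k(t)|/(1+k/K)$. By (S10), $\theta(0)\le4(\log N)^5\Lambda^{-1/12}$. An index attaining $\theta$ maximizes $\pm Z_l-\theta l/K$ for one choice of sign. Lemma 1 therefore gives, for almost every $t$,

$$\dot\theta\le v\max_k\frac{|S_k(t)-S_k(0)|}{1+k/K}. \tag{S16}$$

The variables $\sigma_i(t)-\sigma_i(0)$ are independent and centered, with variance at most $4\gamma t$. By Doob's inequality on dyadic blocks, the right side of (S16) has mean at most $C\sqrt{tK}$. Since $\tau^{3/2}K^{1/2}=K^{-1/10}$, we get $\sup_{t\le\tau}\theta(t)\to0$ in probability.

*The part $p$.* The $b_{ij}$ are symmetric and positive, so $\|p(t)\|_1\le\|p(0)\|_1\le C\Lambda^{5/3}$. Let $\epsilon=\eta\Lambda^{-1/6}$. At most $C\Lambda^{11/6}K\le m_2/2$ indices have $|p_j|>\epsilon$. Hence at least half of the indices $j\in(m_2,2m_2]$ have $|p_j|\le\epsilon$.

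For these $j$ and for $\alpha K<i\le\beta K$, (S15) gives $b_{ij}\ge c/(Nd_{m_2}^2)$. Thus, for almost every $t$,

$$\frac d{dt}\sum_i(p_i-\epsilon)_+\le-\sum_{i,j:\ p_i>\epsilon\ge p_j}b_{ij}(p_i-\epsilon)\le-\frac c{\sqrt{d_{m_2}}}\sum_{\alpha K<i\le\beta K}(p_i-\epsilon)_+ .$$

The same holds for $-p$. Integrating in time,

$$\frac1\tau\int_0^\tau\sum_{\alpha K<i\le\beta K}|p_i|\,dt\le\beta K\epsilon+\frac{C\Lambda^{5/3}\sqrt{d_{m_2}}}\tau\le C\Lambda^{-1/6}+C\Lambda^{7/3}K^{-1/10}.$$

The right side tends to zero. ∎

The pair $(x(T),\sigma(T))$ has the stationary law. Since $K\eta=v^2$, Lemma 6 says that its profile $X_N$ and the profile of $x^*(\sigma(0))$ have asymptotically equal integrals over every interval $[\alpha,\beta]$. For monotone functions, convergence of these integrals implies convergence in $L^1_{\rm loc}$.

The estimate following (S16) also shows that the walks $B_N$ at times $0$ and $T$ differ by $o(1)$ in probability, locally uniformly. Part (i) for $\gamma>0$ now follows from the case $\gamma=0$.

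## V. The scaling functions

### A. Convergence of the means

By definition,

$$\int_{x>2+\eta y}\rho_s=\frac KN\,\mathbb E\,n_N(y),\qquad\int_{x>2+\eta y}\rho_d=\frac{\sqrt K}N\,\mathbb E\,B_N(n_N(y)).$$

For fixed $y$ and large $u$, Lemma 3(b) gives $\mathbb P(n_N(y)>u)\le Cu^{-5/3}$. So $n_N(y)$ is bounded in $L^{3/2}$. Also $|B_N(n_N(y))|\le CM_K(1+n_N(y))^{7/12}$, which is bounded in $L^2$ by Hölder's inequality.

Both variables are thus uniformly integrable. Part (i) then gives (6), with finite limits.

### B. Positivity

Let $X$ solve (5). In this subsection and the next, constants implied by $O(\cdot)$ may depend on $X$. We claim that, for $u\le1/2$,

$$\mathcal F_X(u)=G(u)-P(u)+O(u),\qquad G(u)=2\int_0^u\sqrt{X_+},\qquad P(u)=2\int_0^u\!\!\int_u^1\frac1{\Delta X}\ge0. \tag{S17}$$

First, $\int_0^u\int_u^11/\Delta X_0=O(u)$. Next, consider the range $r\ge1$ in (4), and put $\xi=X(s)_+$. Replace $\Delta X_0$ by $-X_0(r)$ and $\Delta X$ by $\xi-X_0(r)$. Since $X$ is strictly decreasing, all four quantities are at least $cr^{2/3}$ for $s\le1/2$. The argument of Sec. III A then shows that the replacement changes the $r$-integral by $O(1)$, uniformly in $s$. Finally,

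$$\int_0^\infty\Big(\frac1{-X_0(r)}-\frac1{\xi-X_0(r)}\Big)dr=\frac1\pi\int_0^\infty\frac{\xi\,dq}{\sqrt q\,(\xi+q)}=\sqrt\xi,$$

and the range $r<1$ contributes $O(1)$ to this integral. This proves (S17).

If $X$ were bounded above, (5) and (S17) would make $B(u)/u$ bounded above near zero. For Brownian motion this has probability zero. Hence $X(0^+)=+\infty$ almost surely, and $n(y)>0$ for every $y$. Finiteness of $n(y)$ follows from (3). This completes the first assertion of the theorem and part (ii).

### C. Tails

Lemma 3(a) and part (i) give, for every $p\ge1$,

$$\mathbb P(n(y)>u)\le C_p\,\big[u\,(y+c_0u^{2/3})\big]^{-p} \tag{S18}$$

whenever the bracket is positive.

By (3) and monotonicity, $X(u)/X_0(u)\to1$ as $u\to\infty$. So $|y|^{-3/2}n(y)\to2/(3\pi)$ almost surely as $y\to-\infty$. By (S18), the means converge as well.

Now let $y\to+\infty$. By (S18), all moments of $y\,n(y)$ are bounded. Let $\zeta$ be the almost surely unique maximizer of $Q(u)=B(u)-2\sqrt y\,u$. By Brownian scaling, the law of $y\zeta$ does not depend on $y$. With probability tending to one, both $\zeta$ and $n(y-1)$ are at most $1/2$.

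Exchanging integrals as in Sec. III B gives

$$\int_{y-1}^{y+1}P(n(y'))\,dy'\le2n(y-1).$$

Each of the intervals $[y-1,y]$ and $[y,y+1]$ therefore contains a point $y'$ at which equality holds in (5) and $P(n(y'))\le2n(y-1)$.

For such a point, the concave function $G(u)-2\sqrt{y'}u$ is maximal at $u=n(y')$. Apply (S17), with the inequality in (5) at $\zeta$ and the equality at $n(y')$. Since $|\sqrt y-\sqrt{y'}|\le1$, this gives

$$Q(\zeta)-Q(n(y'))=O\big(\zeta+n(y-1)\big).$$

The right side is of order $1/y$ in probability. Rescale $u$ by $1/y$ and $Q$ by $y^{-1/2}$. Then $Q$ becomes a Brownian motion with drift $-2$, and the error tends to zero. Uniqueness of the maximizer gives $y\,(n(y')-\zeta)\to0$ in probability, for both choices of $y'$. Since $n(y)$ lies between the two values $n(y')$,

$$y\,(n(y)-\zeta)\to0,\qquad\sqrt y\,\big(B(n(y))-B(\zeta)\big)\to0\qquad\text{in probability}.$$

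Both limits also hold in $L^1$. This follows from (S18) and the bound

$$\sqrt y\,|B(u)|\le(1+yu)\sup_{r>0}\frac{\sqrt y\,|B(r/y)|}{1+r},$$

where the supremum has all moments and a law independent of $y$.

For Brownian motion with drift $-\mu$, the maximum has mean $1/(2\mu)$. The time of the maximum has the same law as the total time spent above zero [15], so its mean is $\int_0^\infty\mathbb P(B(u)>\mu u)\,du=1/(2\mu^2)$. With $\mu=2\sqrt y$,

$$\mathbb E\,\zeta=\frac1{8y},\qquad\mathbb E\,B(\zeta)=\frac1{2\mu}+\mu\,\mathbb E\,\zeta=\frac1{2\sqrt y}.$$

This proves (7) and completes the proof of the theorem. ∎
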